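# Split Acceptance Tail Method for Sampling from Unimodal Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A new setup for Shmerling's acceptance tail method is presented, in which a nonincreasing density is split into three pieces before it is covered by rectangles. For every bounded nonincreasing density, smooth or not, this removes the logarithm of the table size $n$ from Shmerling's efficiency condition. For nonincreasing densities that are unbounded or have unbounded support, a variant is proved asymptotically optimal among tables of $n$ equally likely intervals, under regularity conditions on the peak and the tail. For the exponential density, the least probability of leaving the fast branch of such a table is $(\frac12\ln\ln n+O(1))/n$, while the best table made of disjoint rectangles gives $(\frac14+o(1))(\ln n)/n$. Half-normal, gamma and log-concave densities are also treated.

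## INTRODUCTION

The acceptance tail (AT) method of Shmerling [1] chooses one of $n$ table entries with equal probabilities. With some probability $P^*$ it then returns an affine function of one uniform variate, without evaluating the density $f$. Define $x_\delta$ by $\int_{x_\delta}^\infty f=\delta$. The main theorem of [1] states that if $f$ decreases on $[0,\infty)$, $|f'|\le M$ and

$$2+\ln(\sqrt{Mn}\,x_\delta)<n\delta, \tag{1}$$

then the table reaches beyond $x_\delta$ and $P^*>1-2\delta$.

Section 2 describes general tables of this kind and two ways to set them up. Section 3 contains the following results.

- Theorem 1 replaces $\sqrt{Mn}$ in (1) by a constant, for a new setup and every bounded nonincreasing $f$.
- Theorem 2 finds the least possible value of $n(1-P^*)$, with its leading constant, for nonincreasing densities with a regular infinite tail or peak.
- Theorem 3 shows that the setup has to be changed. For a class of smooth densities, every arrangement of disjoint rectangles has $n(1-P^*)$ at least of order $\ln n$.
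- Theorem 4 treats bounded unimodal, log-concave and gamma densities.

For two standard densities the values of $n(1-P^*)$ are as follows.

| Density | Bound given by (1) | Best disjoint rectangles | Best table (attained here) |
|---|---|---|---|
| exponential | $\sim\ln n$ | $\sim\frac14\ln n$ | $\frac12\ln\ln n+O(1)$ |
| half-normal | $\sim\ln n$ | $\sim\frac16\ln n$ | $\frac14\ln\ln n+O(1)$ |

The closest earlier methods are the ziggurat of Marsaglia and Tsang [2], its inscribed version by McFarland [3], its extension to unimodal and unbounded densities [4], and the vertical strips of Ahrens [5]. Like [1], they use disjoint rectangles, so Theorem 3 applies to them. We borrow horizontal layers from [1,2], inscribed rectangles from [3] and vertical strips from [5]. The AT principle is a form of the acceptance-complement method of Kronmal and Peterson [6], recently revisited by Devroye [7]. Rearranging the area under a density is also an old idea [8,9]. To our knowledge, the particular splitting and the bounds proved below are new.

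Tables with unequal probabilities can reach order $1/n$ for smooth light-tailed densities [10,11]. They need an extra selection step, such as an alias lookup, for every variate, and our lower bounds do not cover them.

## DESCRIPTION OF THE GENERAL TABLE METHOD

The *density region* of a nonnegative function is the region under its graph. A *table of size $n$* for a density $f$ consists of bounded intervals $(a_i,b_i)$ and numbers $p_i\in[0,1]$, $1\le i\le n$, such that

$$g=\frac1n\sum_{i=1}^n\frac{p_i}{b_i-a_i}\,\mathbf 1_{(a_i,b_i)}\le f\quad\text{almost everywhere.} \tag{2}$$

A variate is generated in four steps.

1. Choose $i$ uniformly from $1,\dots,n$.
2. Draw $U$ uniformly from $(0,1)$.
3. If $U<p_i$, return $a_i+U\,(b_i-a_i)/p_i$. The multiplier of $U$ is tabulated.
4. Otherwise return a variate with density proportional to $f-g$.

Step 3 contributes the subdensity $g$, so the output has density $f$. Conversely, every exact generator that begins with steps 1–3 satisfies (2). We have $P^*=\int g$, and we define the *loss* of the table by

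$$L=n(1-P^*)=\sum_i(1-p_i)=n\int(f-g).$$

Let $L_n(f)$ be the infimum of $L$ over all tables of size $n$.

A table is *rectangular* if the density region of $f$ contains disjoint open axis-parallel rectangles with horizontal projections $(a_i,b_i)$ and areas $p_i/n$. Let $L_n^{\rm rect}(f)$ be the infimum over these tables. The fast branches of the equal-area methods [1–5] are rectangular tables. For the rejection methods among them, consider the first trial and reduce the heights of the rectangles by the rejection constant.

We build tables from simple summands. Call a nonnegative integrable function a *piece* if, up to a null set, its density region is swept out as follows. A horizontal or vertical segment moves perpendicularly to itself at unit speed for $0<t<\tau$. Its projections onto its own direction are nested and shrinking, and its length $w(t)$ is bounded away from $0$ and $\infty$. The *spread* of the piece is

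$$\ln\frac{w(0+)}{w(\tau-)}.$$

Let $\phi_1,\dots,\phi_r$ be pieces whose sum $\phi$ is at most $f$. Put $\delta=1-\int\phi$, and let $\lambda$ be an upper bound for the sum of the spreads. Suppose that disjoint rectangles of area at most $1/n$ are placed in the density region of each piece, at most $n$ in all. Then they define a table, since the heights of those belonging to $\phi_j$ add up to at most $\phi_j$. Unused entries get $p_i=0$.

The *covering setup* treats each piece by the recursion

$$t_0=0,\qquad t_{l+1}=t_l+\frac1{n\,w(t_l)},$$

where $w(0)=w(0+)$, and stops when $t_{l+1}\ge\tau$. The segment at time $t_l$, moved without shrinking until $t_{l+1}$, sweeps a rectangle of area $1/n$, called a *unit*. The segment at time $t_{l+1}$, moved back to $t_l$, sweeps its *inner rectangle*. This is a fraction $p=w(t_{l+1})/w(t_l)$ of the unit. The last unit of each piece gets an empty inner rectangle and $p=0$.

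The inner rectangles of the $m$ units form the table, and step 4 takes the AT form of [1]:

- If $i\le m$, draw a uniform point from unit $i$ outside its inner rectangle. If it lies in the density region of the corresponding piece, return its abscissa.
- In all other cases return the tail variate $G$, which has density $(f-\phi)/\delta$.

**Lemma.**

(a) *If $r+\lambda\le n\delta$, the covering setup has $m\le n$, the AT generator is exact, and $P^*\ge1-\delta-(r+\lambda)/n\ge1-2\delta$.*

(b) *For every $n$ there is a table with $L\le\max(n\delta,r)+\lambda/2$. It is rectangular if $r=1$.*

**Proof.** (a) Since $1-p\le\ln(1/p)$, telescoping within each piece gives $\sum_{i\le m}(1-p_i)\le r+\lambda$. The inner rectangles lie in the density regions of the pieces and the units cover those regions, so

$$\sum_{i\le m}p_i\le n(1-\delta)\le m.$$

Hence $m\le n(1-\delta)+r+\lambda\le n$ and $\sum p_i\ge n(1-\delta)-r-\lambda$. Each unit has area $1/n$ and is chosen with probability $1/n$. The accepted abscissas therefore have subdensity $\phi$, and $G$ is returned with the remaining probability $\delta$.

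(b) We may assume $n>r$, because $L\le n$ always. Shorten the sweeps, if necessary, so that their total area is $q=\min(1-\delta,1-r/n)$. Perform them one after another, and use as parameter $s\in(0,nq)$, which is $n$ times the area swept so far.

We use the standard device of a randomly shifted grid. Cut $(0,nq)$ at the junctions between pieces and at the points of $\theta+\mathbb Z$, where $\theta$ is uniform on $(0,1)$. There are at most $(r-1)+(n-r)$ cuts. So there are at most $n$ cells, each of area at most $1/n$. In each cell inscribe the rectangle obtained by moving its final segment back to the start of the cell.

Consider a piece occupying $(s_0,s_1)$, and extend $w(s)$ to $s\ge s_1$ by the constant $w(s_1-)$. Let $D(s)$ be the distance from $s$ to the next grid point. The uncovered area of this sweep, multiplied by $n$, is at most

$$\int_{s_0}^{s_1}\Big(1-\frac{w(s+D(s))}{w(s)}\Big)ds\le\int_{s_0}^{s_1}\big(\ln w(s)-\ln w(s+D(s))\big)\,ds.$$

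For each $s$ the variable $D(s)$ is uniform on $(0,1)$. The mean of the right side is therefore

$$\int_0^1\Big(\int_{s_0}^{s_0+t}\ln w-\int_{s_1}^{s_1+t}\ln w\Big)dt\le\frac12\ln\frac{w(s_0+)}{w(s_1-)}.$$

The mean loss is thus at most $n(1-q)+\lambda/2$, and some $\theta$ does at least as well. Q.E.D.

## THE UNIMODAL VERSION OF THE SPLIT AT METHOD

We begin with a nonincreasing density on $(0,\infty)$. Horizontal segments typically become short near the mode, and vertical segments become short in the tail. Either sweep then has a large spread. Our remedy is to take a block from the bottom left corner of the density region and place it under the peak. The peak can then be swept by long vertical segments, and the rest by long horizontal ones.

Choose $0<\xi<W<\infty$ and $H<\infty$ with $0<f(\xi)\le H$. Put

$$\phi=\min(f,H)\,\mathbf 1_{(0,W)},\qquad c=\phi(\xi),\qquad d=\phi(\xi/2),$$

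$$\phi_1=(\phi-d+c)\,\mathbf 1_{(0,\xi/2)},\qquad \phi_2=(\min(\phi,d)-c)_+,\qquad \phi_3=\min(\phi,c)\,\mathbf 1_{[\xi/2,\infty)}. \tag{3}$$

The covering setup for (3) takes one pass, with one evaluation or one inversion of $f$ per unit. A variate needs at most one evaluation of $f$ and at most one call to the generator of $G$.

**Theorem 1.** *Let $f$ be any nonincreasing density on $(0,\infty)$. With the choices above, put*

$$\delta=1-\int\phi,\qquad\Lambda=\ln\frac{4WH}{\xi f(\xi)}.$$

(a) *If $3+\Lambda\le n\delta$, the AT generator based on (3) is exact and has $P^*\ge1-2\delta$.*

(b) *For every $n$, $L_n(f)\le\max(n\delta,3)+\Lambda/2$.*

**Proof.** For $x<\xi/2$ the three functions in (3) equal $\phi-d+c$, $d-c$ and $0$. For $x\ge\xi/2$ they equal $0$, $(\phi-c)_+$ and $\min(\phi,c)$. So their sum is $\phi$.

Sweep $\phi_1$ from left to right by vertical segments. Their lengths lie in $[c,H]$. Sweep $\phi_2$, unless it vanishes, and $\phi_3$ upwards by horizontal segments. Their lengths lie in $[\xi/2,\xi]$ and $[\xi/2,W]$ respectively. Since $c=f(\xi)$, the spreads add up to at most

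$$\ln(H/c)+\ln2+\ln(2W/\xi)=\Lambda.$$

Both assertions now follow from the Lemma. Q.E.D.

For bounded $f$, take $W=x_\delta$, $H=f(0+)$ and any $\xi<x_\delta$. The units then cover the whole density over $(0,x_\delta)$, and condition (1) is replaced by

$$3+\ln\Big(\frac{4f(0+)}{\xi f(\xi)}\,x_\delta\Big)\le n\delta.$$

If the support is bounded too, part (b) gives $1-P^*=O(1/n)$.

For any nonincreasing $f$, bounded or not, put $y_\delta=f(x_{1-\delta})$. For $n\ge3$, choose $\xi=x_{1/2}$, $W=x_{1/n}$ and $H=y_{1/n}$. The omitted area is at most $2/n$, so

$$L_n(f)\le\ell_n+3+\frac12\ln\frac4{x_{1/2}f(x_{1/2})},\qquad\text{where }\ \ell_n=\frac12\ln(x_{1/n}\,y_{1/n}). \tag{4}$$

We next show that the term $\ell_n$ cannot be improved under mild regularity. Say that a function $h$ has a *regular tail* if, for some $\alpha,u_0>0$, the following hold on $[u_0,\infty)$: $h$ is $C^1$, $h'<0$, $h$ tends to $0$, and $x^{2+\alpha}|h'(x)|$ is nonincreasing. Normal, gamma, Weibull and Pareto tails are regular. Say that $f$ has a *regular peak* if near $0$ it is continuous, strictly decreasing and unbounded, and its inverse function has a regular tail.

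**Theorem 2.** *Let $f$ be a nonincreasing density on $(0,\infty)$ that is unbounded or has unbounded support. Assume that it has a regular peak if it is unbounded, and a regular tail if its support is unbounded. Then $\ell_n\to\infty$ and*

$$\ell_n-O(\ln\ell_n)\le L_n(f)\le\ell_n+O(1),$$

*with constants depending on $f$. In particular $L_n(f)\sim\ell_n$.*

**Proof.** The sequences $x_{1/n}$ and $y_{1/n}$ are positive and nondecreasing, and one of them is unbounded. So $\ell_n\to\infty$. The upper bound is (4).

*Step 1: an inequality for partitions.* Let $h$ have a regular tail, and put

$$K(x)=xh(x)+\int_x^\infty h,\qquad A(u,v)=\int_u^v(h(x)-h(v))\,dx,\qquad\mu(x)=\frac1{x^2|h'(x)|}.$$

Take points $u_0<u_1<\dots<u_{N+1}=Z$. Let $S=\sum_{j=0}^NA(u_j,u_{j+1})$, and let $\nu(x)$ count the points among $u_1,\dots,u_N$ that exceed $x$. Suppose that

$$\frac1n\le\delta\le K(Z),\qquad S\le\delta,\qquad\nu(x)\le n(K(x)+\delta)\quad(u_0\le x\le Z). \tag{5}$$

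We claim that

$$nS\ge\frac12\ln\frac Z{u_0}-\frac5{2\alpha}. \tag{6}$$

Since $\mu(x)x^{-\alpha}$ is nondecreasing,

$$K(x)=\int_x^\infty\frac{dt}{t\mu(t)}\le\frac1{\alpha\mu(x)}.$$

So each of $\mu(Z)/n$, $\mu(Z)\delta$ and $\mu(Z)K(Z)$ is at most $1/\alpha$. For $u_0\le u<v$ and $\sigma=1-u/v$,

$$\mu(v)A(u,v)=\mu(v)\int_u^v(t-u)|h'(t)|\,dt\ge\int_u^v\frac{t-u}{t^2}\,dt=\ln\frac vu-\sigma\ge\frac{\sigma^2}2.$$

Hence $\sigma\le\sqrt{2\mu(v)A(u,v)}\le nA(u,v)+\mu(v)/(2n)$, and therefore

$$\ln\frac vu\le\mu(v)A(u,v)+nA(u,v)+\frac{\mu(v)}{2n}.$$

Summing over the partition gives

$$\ln\frac Z{u_0}\le nS+\frac3{2\alpha}+\frac1{2n}\sum_{j=1}^N\mu(u_j).$$

By (5), integration by parts and the identity $-\mu(x)K'(x)=1/x$,

$$\frac1n\sum_{j=1}^N\mu(u_j)=\frac1n\Big(\mu(u_0)\nu(u_0)+\int_{u_0}^Z\nu\,d\mu\Big)\le\mu(Z)(K(Z)+\delta)+\ln\frac Z{u_0}\le\frac2\alpha+\ln\frac Z{u_0}.$$

The last two displays give (6).

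*Step 2: the tail.* Consider a table with $L\le n\delta$, where $1/n\le\delta\le1/2$, and disregard the entries with $p_i=0$. Suppose that $f$ has a regular tail and $x_\delta>u_0$. Take $h=f$ and $Z=x_\delta$, so that $K(Z)\ge\delta$. Let $u_1,\dots,u_N$ be the distinct right endpoints $b_i$ in $(u_0,Z)$.

On $(u_j,u_{j+1})$ the function $g$ is nondecreasing, so it is at most $f(u_{j+1})$. Thus

$$S\le\int_{u_0}^Z(f-g)\le\delta.$$

For $x\ge u_0$, consider the sum of the terms of $g$ with $b_i>x$. It is nondecreasing on $(0,x]$, so it is at most $f(x)$ there. Its total integral is therefore at most $K(x)$, and

$$\nu(x)\le\sum_{b_i>x}p_i+\sum_i(1-p_i)\le nK(x)+n\delta.$$

So (5) holds, and (6) yields

$$n\int_{u_0}^\infty(f-g)\ge\frac12\ln x_\delta-C \tag{7}$$

with $C=\frac12\ln u_0+5/(2\alpha)$. This also holds trivially if $x_\delta\le u_0$. The proof of (7) used only the regular tail and the vanishing of $f$ on the negative half-line.

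*Step 3: the peak.* Suppose that $f$ has a regular peak. Choose $v_0>0$ so small that the inverse $h$ of $f$ satisfies the regularity conditions on $[f(v_0),\infty)$, and that $(0,v_0)$ is disjoint from the range of integration in (7).

If $x_{1-\delta}<v_0$, apply Step 1 to $h$, with initial point $f(v_0)$ and $Z=y_\delta$. As intermediate points take the values $f(b_i)$ for $b_i\in(x_{1-\delta},v_0)$. Interchanging the axes shows that

$$K(f(x))=\int_0^xf,\qquad A(f(v),f(u))=\int_u^v(f(x)-f(v))\,dx.$$

Hence $K(Z)=\delta$, and $S\le\int_0^{v_0}(f-g)\le\delta$ as before. The terms of $g$ with $b_i<x$ have total integral at most $\int_0^xf$, which gives the last condition in (5). Therefore

$$n\int_0^{v_0}(f-g)\ge\frac12\ln y_\delta-C', \tag{8}$$

with $C'$ depending only on $f$. Again the remaining case $x_{1-\delta}\ge v_0$ is trivial.

*Step 4: conclusion.* If the support is bounded then so is $x_\delta$, and if $f$ is bounded then so is $y_\delta$. In all cases, (7) and (8) give

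$$L\ge\tfrac12\ln(x_\delta y_\delta)-O(1).$$

For $h$ with a regular tail, the two functions

$$x^\alpha\int_x^\infty h=\int_1^\infty(t-1)\,x^{2+\alpha}|h'(tx)|\,dt,\qquad x^\alpha K(x)=\int_1^\infty t\,x^{2+\alpha}|h'(tx)|\,dt$$

are nonincreasing. Apply the first to the tail and the second to the peak, with the smaller of the two exponents $\alpha$. For small $\delta\ge1/n$, both $x_{1/n}/x_\delta$ and $y_{1/n}/y_\delta$ are then $O((n\delta)^{1/\alpha})$. In particular $\ell_n=O(\ln n)$.

Take $\delta=2\ell_n/n$. For large $n$, every table has either $L>2\ell_n$ or

$$L\ge\ell_n-\alpha^{-1}\ln(2\ell_n)-O(1).$$

Q.E.D.

For the exponential and half-normal densities, (4) and (7) with $\delta=(\ln n)/n$ agree up to $O(1)$. This gives the last column of the table in the Introduction. The preceding column consists of the cases $k=1$ and $k=2$ of the next theorem.

**Theorem 3.** *Let $f$ be a density on $[0,\infty)$ with $f'(x)=-x^{k-1}\omega(x)$, where $k\ge1$ and $\omega$ is continuous and positive on $[0,\infty)$. Suppose that $f$ is convex on some half-line $[z_*,\infty)$. Then*

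$$\liminf_{n\to\infty}\frac{L_n^{\rm rect}(f)}{\ln n}\ge\frac1{2(k+1)}.$$

*If also $\ln x_{1/n}=o(\ln n)$, the ratio converges to $1/(2(k+1))$.*

**Proof.** For the upper bound, let $\xi=n^{-1/(k+1)}$. Apply part (b) of the Lemma to the single piece $\min(f,f(\xi))\mathbf 1_{(0,x_{1/n})}$, swept by horizontal segments. It omits area $O(1/n)$ and has spread at most $\ln(x_{1/n}/\xi)$, as required.

For the lower bound, fix $0<\varepsilon<1/2$ and put $\gamma=(1+\varepsilon)(k+1)$. We may assume $z_*\ge1$. Set $f(\infty)=0$, and let $A(u,v)$ be the area of the curved triangle

$$T(u,v)=\{(x,y):u<x<v,\ f(v)<y<f(x)\}.$$

For $u<z<v\le\infty$, write $A=A(u,v)$, $A_1=A(u,z)$ and $A_2=A(z,v)$. Then

$$A=A_1+A_2+R,\qquad R=(z-u)(f(z)-f(v)).$$

*Step 1: a size for triangles.* There is $d\in(0,1)$ with the following property. Let $J$ be either $[z_*,\infty]$ or a subinterval of $[0,z_*+1]$ of length at most $d$. Then the subintervals of $J$ have a size $s(u,v)$, increasing under inclusion, such that $s=s(u,v)$, $s_1=s(u,z)$ and $s_2=s(z,v)$ satisfy

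$$A\le s^2\le3kA,\qquad s\le s_1+s_2,\qquad R\ln\frac s{s_1}\le\gamma A_2,\qquad R\ln\frac s{s_2}\le\gamma A_1. \tag{9}$$

On $[z_*,\infty]$ take $s=\sqrt A$. The graph lies above its tangent at $z$, so

$$A_1\ge\frac{|f'(z)|(z-u)^2}2,\qquad A_2\ge\frac{(f(z)-f(v))^2}{2|f'(z)|}.$$

Thus $R\le2s_1s_2$. It follows that $s\le s_1+s_2$ and $R\ln(s/s_1)\le Rs_2/s_1\le2A_2$. The last inequality in (9) is symmetric to this one.

For short intervals, choose $d$ so that $\omega$ varies on $J$ by a factor of at most $1+\varepsilon$. Each of $A,A_1,A_2,R$ is an integral of $|f'|$ against a nonnegative weight. After rescaling $s$, it therefore suffices to prove (9) for $f={\rm const}-x^k$, with $2k$ in place of $3k$ and $k+1$ in place of $\gamma$.

Put $w=v-u$, $h=v^k-u^k$ and $s=h\,v^{-(k-1)/2}$. Define $w_1,h_1,w_2,h_2$ likewise for the two subintervals. Concavity of $f$ gives $hw/2\le A\le hw$, and $v^{k-1}w\le h\le kv^{k-1}w$. Hence $A\le s^2\le2kA$. The inequality $s\le s_1+s_2$ follows from $h=h_1+h_2$ and $z<v$.

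Clearly $s$ decreases in $u$. Since $h\ge ku^{k-1}w$,

$$0<\frac{\partial\ln s}{\partial v}=\frac{k+1}{2v}+\frac{ku^k}{vh}\le\frac{k+1}{2v}+\frac u{vw}\le\frac{k+1}{2w}.$$

As $R=w_1h_2$, we obtain

$$R\ln\frac s{s_1}\le\frac{k+1}2\,w_2h_2\le(k+1)A_2,\qquad R\ln\frac s{s_2}\le R\,\frac{h_1}{h_2}=w_1h_1\le2A_1.$$

This proves (9).

*Step 2: normalizing the rectangles.* It suffices to consider rectangular tables with $L\le\ln n$ and $n$ large. Let $Q_i$ be the nonempty rectangles, with upper right corners $(X_i,Y_i)$. The staircase $\bigcup_i(0,X_i)\times(0,Y_i)$ lies in the density region and misses area at most $L/n$ of it.

Delete, one at a time, any rectangle whose corner is weakly dominated in both coordinates by another corner. Number the others, keeping their values $p_i$, so that

$$0=X_0<X_1<\dots<X_m,\qquad Y_1>\dots>Y_m>Y_{m+1}=0.$$

Suppose that the corner of $Q_i$ is below the graph. If $Q_i\subset\{x>X_{i-1}\}$, extend $Q_i$ upwards until its corner is on the graph. Otherwise, if $Q_i\subset\{y>Y_{i+1}\}$, extend it to the right in the same way. The added region is outside the staircase, so the rectangles stay disjoint. After each extension, delete and renumber again.

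Every operation reduces the number of rectangles plus the number of corners below the graph, so the process stops. The staircase has only grown, and $Q_i$ still has area at least $p_i/n$. Put $z_i=X_i$ and $z_i'=f^{-1}(Y_i)$. Then $z_i\le z_i'$ for $1\le i\le m$, while $z_0=0$ and $z'_{m+1}=\infty$.

*Step 3: a binary tree.* We adapt the classical correspondence between staircase tilings and binary trees [12]. Call a pair $(i,j)$ with $0\le i<j\le m+1$ a *block* if every $Q_r$ with $i<r<j$ lies in $\{x>X_i,\ y>Y_j\}$. Attach to it the interval $[z_i,z_j']$ and the triangle $T(z_i,z_j')$. The pair $(0,m+1)$ is a block. The blocks $(i,i+1)$ are called *gaps*, and their triangles are disjoint from the staircase.

Every block $(i,j)$ other than a gap splits into two blocks $(i,r)$ and $(r,j)$. To see this, take the largest $r<j$ for which $(i,r)$ is a block. If $(r,j)$ is not a block, some $Q_t$ with $r<t<j$ extends to the left of $X_r$. Disjointness then forces $Q_r,\dots,Q_{t-1}$ to lie above height $Y_t$. So do $Q_{i+1},\dots,Q_{r-1}$, because $Y_r>Y_t$. Hence $(i,t)$ is a block, contradicting the choice of $r$.

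Repeated splitting produces a binary tree. Its leaves are the gaps, and we label each inner node by its splitting index $r$. If a child of node $r$ is a gap, Step 2 gives $z_r=z_r'$. The block is then split exactly as in Step 1, with $z=z_r$ and $R\ge p_r/n$.

The gap $(i,i+1)$ is a child of node $i$ or of node $i+1$. Therefore $z_i'<z_{i+1}$ for $1\le i<m$, and only adjacent gaps can overlap. So the triangles of all the gaps have total area at most $2L/n$.

*Step 4: choosing a subtree.* Measure a block by the length $\sigma$ of the part of its interval in $[0,z_*+d]$. Every block with $\sigma>d/2$ has area at least

$$A_0=\min_{0\le u\le z_*+d}A(u,u+d/2)>0.$$

For large $n$ such a block is not a gap, because gaps have area at most $L/n$.

The intervals of two children have the interval of their parent as their union. Starting from the root, pass to the child with larger $\sigma$ until $\sigma\le d$. We reach a block $B$ with $d/2<\sigma\le d$. Its interval either lies in $[z_*,\infty]$, or lies in $[0,z_*+d]$ and has length at most $d$. Thus (9) applies throughout the subtree of $B$.

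*Step 5: summing over the subtree.* Call an inner node of this subtree *good* if $p_r\ge1-\varepsilon$ and exactly one of its children is a gap. There are only $O(L)$ other inner nodes, for the following reasons.

- At most $L/\varepsilon$ nodes have $p_r<1-\varepsilon$.
- A node with $p_r\ge1-\varepsilon$ and two gaps as children satisfies $1/(2n)\le R\le s^2\le6k(A_1+A_2)$. There are at most $24kL$ such nodes.
- In a binary tree, fewer inner nodes have no leaf as a child than have two.

Call the gap $(i,i+1)$ *good* if both $i$ and $i+1$ are good nodes. All but $O(\ln n)$ gaps of the subtree are good. A good gap has interval $[z_i,z_{i+1}]$, so the triangles of the good gaps are disjoint and have total area at most $L/n$.

Give each block the potential

$$\psi=\ln(1+\eta s),\qquad\eta=\frac{\sqrt n}{\ln^2n}.$$

By (9) and the monotonicity of $s$, the potential of a block is at most the sum of the potentials of its children. If one child is a good gap $\Gamma$ and the other is $B'$, then (9) also gives

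$$\psi-\psi(B')\le\ln\frac s{s(B')}\le\frac{\gamma\,nA(\Gamma)}{1-\varepsilon}.$$

Every gap has potential at most $\eta\sqrt{3kL/n}=O((\ln n)^{-3/2})$, so the gaps that are not good contribute $o(1)$ in total. Induction over the subtree now yields

$$\Big(\frac12-o(1)\Big)\ln n=\ln(\eta\sqrt{A_0})\le\psi(B)\le\frac{\gamma L}{1-\varepsilon}+o(1).$$

Let $n\to\infty$ and then $\varepsilon\to0$. Q.E.D.

### Gamma Generator

For a unimodal density we apply the splitting (3) on each side of the mode, which gives at most six pieces. Gamma densities with shape $\beta\ge1$ are log-concave, so part (b) below gives them a guarantee that does not depend on $\beta$.

**Theorem 4.**

(a) *Every bounded unimodal density satisfies $L_n(f)\le\frac12\ln(x_{1/n}-x_{1-1/n})+O(1)$, with a constant depending on $f$.*

(b) *Every log-concave density satisfies $L_n(f)\le6+\ln(4e\ln n)$ for $n\ge3$. If $0<\delta<1/e$ and*

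$$6+2\ln\big(4e\ln(1/\delta)\big)\le n\delta,$$

*the covering setup gives an exact AT generator with $P^*\ge1-2\delta$.*

(c) *The gamma density with fixed shape $\beta$ satisfies*

$$L_n(f)=\tfrac12\ln\ln n+O(1)\quad(\beta\ge1),\qquad L_n(f)\sim\frac{1-\beta}{2\beta}\ln n\quad(0<\beta<1).$$

**Proof.** (a) Fix $c>0$ such that the interval $\{f>c\}$ has positive length $w_0$. The two monotone halves of $(f-c)_+$ are bounded and have bounded support. By (3) they split into at most six pieces that do not depend on $n$.

As a further piece take $\min(f,c)$ restricted to $(x_{1-1/n},x_{1/n})$. For large $n$, its horizontal segments have lengths between $w_0-2/(nc)>0$ and $x_{1/n}-x_{1-1/n}$. The omitted area is at most $2/n$, and part (b) of the Lemma applies.

(b) Let $h$ be one half of $f$, moved to $(0,\infty)$, reflected if necessary, and normalized to be a density. By log-concavity, $\int_0^\infty h(x+t)/h(x)\,dt$ is nonincreasing in $x$. So the hazard rate $h(x)/\int_x^\infty h$ is nondecreasing.

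Let $H=h(0+)$, and let $W$ and $\xi$ be the points beyond which $h$ has mass $\delta$ and $1/e$. The hazard rate has integral $\ln(1/\delta)$ over $(0,W)$ and integral $1$ over $(0,\xi)$. Hence

$$HW\le\ln(1/\delta),\qquad\xi h(\xi)\ge1/e.$$

The pieces (3) for $h$ thus have total spread at most $\ln(4e\ln(1/\delta))$. Undoing the normalization does not change spreads, and the two halves together omit area $\delta$. Apply the Lemma with $r\le6$, taking $\delta=1/n$ for the first assertion.

(c) The gamma tail is regular, and $x_\delta\sim\ln(1/\delta)$. For $\beta\ge1$, the upper bound follows from (a). The lower bound follows from (7) with $\delta=(\ln n)/n$.

For $\beta<1$ the density is decreasing, and $f^{2+\alpha}/|f'|$ is a constant multiple of

$$\frac{x^{1-(1-\beta)(1+\alpha)}\,e^{-(1+\alpha)x}}{1-\beta+x}.$$

This increases near $0$ when $0<\alpha<\beta/(1-\beta)$, so the peak is regular. Since $y_{1/n}$ is of order $n^{(1-\beta)/\beta}$, Theorem 2 gives the assertion. Q.E.D.

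## CONCLUDING REMARKS

1. The fast branch consists of one comparison, one multiplication and one addition, as in the gamma generator of [1]. The splitting requires one further table, for the left endpoints $a_i$.
2. The covering setup needs only $f$ and its inverse. It already gives $1-P^*=O((\ln\ln n)/n)$ uniformly over log-concave densities. The optimal leading constant comes from the inscribed tables, whose setup also needs integrals of $f$. For those tables we have bounded how often step 4 is reached, but not its cost.
3. The gain is asymptotic, and no timing claims are made. For the exponential density and $n=256$, Theorem 1 with $\xi=H=1$ and $W=\ln n$ guarantees $L<5.1$, while the table computed in [3] has $L=4$.
4. The $O(1)$ terms for the exponential, half-normal and gamma densities remain undetermined. The optimal leading constant for general unimodal densities with two infinite tails is also left open.
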